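# DEHN INVARIANTS OF RELU NETWORKS: WHEN THE MINIMAL DEPTH CAN BE SELECTED CONSISTENTLY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Depth-first compression seeks the fewest layers that retain the minimum generalization error. The consistency guarantee proposed for the AMSC method fixes an initial width, and the selected depth depends on that width. We determine when this dependence can be removed, for ReLU networks in well-specified Gaussian regression and logistic classification. Suppose that the discrete covariates have a finite set $\mathcal S$ of levels, and that at every level the continuous covariates fill the same connected open semialgebraic set $U$. We prove that the minimal depth at unrestricted width has a consistent selector if and only if $\mathcal S$ is affinely independent or no linear functional maps $U$ onto $\mathbb R$. The obstruction is an analogue of Dehn's invariant from Hilbert's third problem. For $U=\mathbb R^m$, we use a finite list of such invariants to characterize the functions computable with one hidden layer. For example, on two binary covariates and one Gaussian covariate, a three-neuron network with a parameter $t$ can be reduced to one hidden layer exactly when $t$ is rational, and a fraction with denominator $q$ needs $\Theta(\log q)$ neurons. The same happens on a compact piecewise linear ball. In contrast, the width-first structure can be selected consistently on every known semialgebraic support.

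## 1 INTRODUCTION

Removing layers is an attractive way to compress a neural network, because layers are evaluated in sequence while the neurons of one layer are evaluated in parallel. AMSC (Anonymous) therefore gives depth priority over width. It defines the minimal depth as the least depth that attains the minimum generalization error at a given initial width. Under a monotonicity assumption on its penalties, it states that a weighted group lasso selects this depth with probability tending to one.

This estimand depends on the initial width, since a wider network may need fewer layers. The AMSC paper also reports similar compressed models from different initial architectures, and interprets them as evidence of an intrinsic minimal structure. The intrinsic depth is the one obtained when the width is unrestricted, or grows with the sample size. Two questions follow:

(1) What determines the minimal depth of a network on a given data distribution?

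(2) Can any procedure, penalized or not, recover it from samples?

We answer the second question for ReLU networks on inputs that combine discrete and continuous covariates, and the first when the continuous covariates have full support. Throughout, weights are real, the model is well specified, and the loss is squared error or cross-entropy. Our contributions are as follows:

(i) We attach invariants $D_0,D_1,\dots$ to the kinks of a network. They record rational linear relations among the kink positions. On $\mathcal S\times\mathbb R^m$ they yield a necessary and sufficient condition for one hidden layer to suffice (Theorem 4.1).

(ii) For supports $\mathcal S\times\overline U$, with $U$ connected, open and semialgebraic, we characterize when a consistent depth selector exists (Theorem 4.2). The negative half covers every procedure, even one that knows the input distribution and a one-parameter family containing the target. The positive half needs no bound on the size or weights of the target.

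(iii) We show that the difficulty comes from giving depth absolute priority. If width has priority, the optimal structure can be selected consistently on every known semialgebraic support (Theorem 4.3).

Three neurons already exhibit the obstruction. Let $\sigma(x)=\max\{x,0\}$ and, for $0<t<1$,
$$f_t(s_1,s_2,z)=t\,\sigma(z-r)-\sigma(z-tr),\qquad r=s_1-\sigma(s_1-s_2).\tag{1}$$
If $s_1,s_2$ are fair bits and $z$ is standard Gaussian, all independent, then the minimal depth of $f_t$ is one for rational $t$ and two for irrational $t$. Consequently, no method is consistent on this family when the initial width tends to infinity, however slowly (Theorems 5.1 and 5.2).

## 2 RELATED WORKS

**Structure selection.** Penalties that remove layers were studied by Wen et al. (2016) and Hebiri & Lederer (2020). Ho & Dinh (2021) prove that the adaptive group lasso selects the width of a one-hidden-layer tanh network, and name the number of layers as a further problem. AMSC addresses that problem inside a fixed architecture. Our results concern the removal of the width bound, so they do not contradict its Theorem 4.1.

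**Exact ReLU representation.** Brunck et al. (2026) prove that every ReLU network is computed exactly by one with two hidden layers; see also Zimmermann (2026). At unrestricted width, it thus remains to distinguish one hidden layer from two. On all of $\mathbb R^d$, a one-hidden-layer function with $n$ kink hyperplanes needs at most $n+2$ neurons (Dereich & Kassing, 2021). We show that no bound in terms of the target's size survives on $\{0,1\}^2\times\mathbb R$. Haase et al. (2023) and Averkov et al. (2025) obtain depth lower bounds by restricting the arithmetic of the weights. Our lower bounds allow arbitrary real weights.

**Dissections and tomography.** The use of $\mathbb Q$-linear functionals as obstructions is due to Dehn (1901; 1903), and Sydler (1965) proved that volume and Dehn's invariant are complete for three-dimensional polyhedra. Our logarithmic width law parallels Kenyon's (1996) bounds for tiling a rectangle by squares. Shallow networks are related to the Radon transform (Ongie et al., 2020), whose range satisfies classical moment conditions (Helgason, 1999). Our invariants refine those moments. The products of differences in our completeness proof are the switching components of discrete tomography (Hajdu & Tijdeman, 2001). Stolk & Batenburg (2010) study the corresponding range problem on the integer lattice.

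**Consistent testing.** Cover (1973) studied whether samples reveal the rationality of a mean, and Dembo & Peres (1994) gave a topological criterion for consistent testing. Lemmas A.3 and A.4 adapt arguments from this literature. What is new here, to our knowledge, is that network depth has this arithmetic structure, together with the characterization of the supports on which it does.

## 3 DEHN INVARIANTS OF A NETWORK

A *network* $f_\theta:\mathbb R^d\to\mathbb R$ consists of an affine input map, a sequence of residual blocks
$$v\longmapsto v+V_l\,\sigma(W_lv+b_l),$$
and an affine output map. The dimension of the state $v$ is unrestricted, and each block has at least one neuron. The depth $\mathrm{dep}(\theta)$ is the number of blocks. As in AMSC, the width $\mathrm{wid}(\theta)$ is the total number of neurons. A function is *shallow* if it is an affine function plus a finite linear combination of ReLU neurons, that is, if it has a network of depth at most one.

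Let $\mathcal X$ be the support of the input distribution. For a network $f$, define
$$l(f,w)=\min\{\mathrm{dep}(\theta):\ \mathrm{wid}(\theta)\le w,\ f_\theta=f\text{ on }\mathcal X\},\qquad l(f)=\min_w l(f,w).$$
For every sequence $w_n\to\infty$, we have $l(f,w_n)=l(f)$ for all large $n$. Residual networks can be written as plain ReLU networks, and a plain network with two hidden layers can be written with two blocks. The theorem of Brunck et al. (2026) therefore gives $l(f)\le2$. Our negative results do not use this fact.

**Kink measures.** Let $\mathcal X=\mathcal S\times\overline U$, where $\mathcal S\subset\mathbb R^k$ has $N\ge1$ elements and $U\subset\mathbb R^m$, $m\ge1$, is nonempty, connected and open. Write inputs as $(s,z)$, and call $f(s,\cdot)$ a *slice*. Fix a set $\Omega$ containing exactly one of each pair $\pm\omega$ of unit vectors in $\mathbb R^m$. Let $J_\omega=\{\omega\cdot z:z\in U\}$, which is an open interval.

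A slice that is shallow on $U$ has the form
$$f(s,z)=\alpha_s+\beta_s\cdot z+\sum_{\omega\in\Omega}\int\sigma(\omega\cdot z-a)\,\nu_{s,\omega}(da),\tag{2}$$
where the *kink measure* $\nu_{s,\omega}$ is a finitely supported signed measure on $J_\omega$, and only finitely many of these are nonzero. Indeed, $\sigma(-x)=\sigma(x)-x$, and a neuron whose hyperplane misses $U$ is affine on $U$. The form is unique, because a nonzero atom makes the right side nondifferentiable at a generic point of its hyperplane in $U$.

**The invariants.** Choose a basis of $\mathbb R$ over $\mathbb Q$, and introduce one indeterminate for each basis element. For $a\in\mathbb R$, let $[a]$ be the linear form whose coefficients are the rational coordinates of $a$. Then $[a+b]=[a]+[b]$, whereas
$$[t]=t[1]\quad\text{if and only if}\quad t\in\mathbb Q.\tag{3}$$
For $\nu=\sum_ic_i\delta_{a_i}$, the *Dehn invariant of order $j$* is the real polynomial
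$$D_j(\nu)=\sum_ic_i\,[a_i]^j.$$
Replacing each indeterminate by its basis element gives the ordinary moment $\sum_ic_ia_i^j$. By (3), this substitution can lose information.

Let $\mathcal P_j$ be the real span of the maps $s\mapsto[\lambda_1(s)]\cdots[\lambda_j(s)]$ on $\mathcal S$, where the $\lambda_i$ are affine functions. In particular, $\mathcal P_0$ consists of the constants. If $\mathcal S\subset\mathbb Q^k$, then $[a+b\cdot s]=[a]+\sum_is_i[b_i]$. In that case $\mathcal P_j$ consists of the polynomials of degree at most $j$ in $s$ whose coefficients are forms of degree $j$ in the indeterminates.

## 4 CONSISTENCY IN DEPTH SELECTION

We first determine the minimal depth when the continuous covariates have full support.

**Theorem 4.1.** *Let $\mathcal X=\mathcal S\times\mathbb R^m$ with $|\mathcal S|=N$, and let $f$ be a network. Then $l(f)\le1$ if and only if:*

*(a) every slice is shallow;*

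*(b) the vector $\beta_s$ in (2) does not depend on $s$;*

*(c) for every $\omega\in\Omega$ and $0\le j\le N-2$, the map $s\mapsto D_j(\nu_{s,\omega})$ belongs to $\mathcal P_j$.*

*Otherwise $l(f)=2$.*

The statistical result requires two assumptions.

**Assumption 4.1.** *The pairs $(X_i,Y_i)$ are independent and identically distributed, with $X_i\sim\mu$. For some network $f$, either $Y_i\mid X_i\sim\mathcal N(f(X_i),1)$, or $Y_i\mid X_i$ is Bernoulli with mean $1/(1+e^{-f(X_i)})$.*

Under squared error in the first model and cross-entropy in the second, a network minimizes the generalization error exactly when it equals $f$ on $\mathcal X$. Thus $l(f)$ is the least depth that attains the minimum generalization error.

**Assumption 4.2.** *The support of $\mu$ is $\mathcal S\times\overline U$, where $\mathcal S$ is finite and $U$ is nonempty, connected, open and semialgebraic.*

This allows $U$ to be the whole space, an orthant, a box or a ball. Purely continuous inputs correspond to $N=1$.

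A *selector* is a sequence of measurable, possibly randomized, functions $\hat l_n$ of the sample. It may depend on $\mu$. It is *consistent* if $\mathbb P_f(\hat l_n=l(f))\to1$ for every network $f$.

**Theorem 4.2.** *Under Assumptions 4.1 and 4.2, the following are equivalent.*

*(a) A consistent selector exists.*

*(b) For each $w$ there is a finite $W$ such that every network $f$ of width at most $w$ with $l(f)\le1$ satisfies $l(f,W)\le1$.*

*(c) $\mathcal S$ is affinely independent, or no linear functional maps $U$ onto $\mathbb R$.*

*If (c) fails, there is a family $(F_t)_{0<t<1}$ of networks with $N+3$ neurons such that $l(F_t)=1$ for rational $t$ and $l(F_t)=2$ otherwise. Every selector that is consistent at all rational $t$ satisfies*
$$\limsup_{n\to\infty}\mathbb P_{F_t}\big(\hat l_n\ne l(F_t)\big)=1$$
*for a comeager set of $t$.*

Table 1 lists some consequences.

Table 1: Existence of a consistent depth selector, by Theorem 4.2.

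| Discrete covariates | Continuous covariates | Selector exists |
|---|---|---|
| None | Any $U$ in Assumption 4.2 | Yes |
| One binary or one one-hot variable | Any $U$ in Assumption 4.2 | Yes |
| Arbitrary | A bounded box | Yes |
| One variable in $\{0,1,2\}$ | $\mathbb R^m$ | No |
| Two binary variables, all four levels | $\mathbb R^m$ or a quadrant | No |

Other compression strategies behave differently. Call a total order on the pairs $(l,w)$, $0\le l\le w$, *finitary* if every pair has finitely many predecessors. Ordering by width and then by depth is finitary. The depth-first order is not. The *optimal structure* of $f$ is the first pair that is the depth and width of a network equal to $f$ on $\mathcal X$.

**Theorem 4.3.** *Suppose that Assumption 4.1 holds and $\mathcal X$ is a known semialgebraic set. For every finitary order, there is an estimator that equals the optimal structure of $f$ with probability tending to one, for every network $f$.*

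The proofs are in Appendix A and have two parts. The algebraic part identifies which families of kink measures a single layer can produce. The statistical part builds a selector when the structure classes are semialgebraic, and applies Baire's theorem when they separate the rationals from the irrationals.

## 5 A THREE-NEURON EXAMPLE

### 5.1 SETTINGS

The network (1) computes $r=\min\{s_1,s_2\}$ with one neuron in its first block and uses two neurons in its second. We consider two input distributions.

**Tabular inputs.** The variables $s_1,s_2$ are fair bits and $z$ is standard Gaussian, all independent.

**Inputs on a compact ball.** Divide the positive quadrant into four sectors using the vectors
$$(1,0),\quad(2,1),\quad(1,1),\quad(1,2),\quad(0,1).$$
Let $\phi_i$ be linear on each sector, equal to one at the $i$-th vector, and zero at the other four. Let $\mu$ be the image of the uniform distribution on $[0,1]^2\times[-1,1]$ under
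$$A(x,z)=\big(\phi_1(x)+\phi_3(x),\ \phi_3(x)+\phi_5(x),\ z,\ \phi_2(x),\ \phi_4(x)\big).$$
The network $f_t$ reads the first three coordinates. The map $A$ is computed by one block with three neurons. It is injective, since $x_1=A_1+2A_4+A_5$ and $x_2=A_2+A_4+2A_5$. Hence $\mathcal X$ is a compact piecewise linear three-dimensional ball in $\mathbb R^5$. This setting also describes compressing the later blocks of a network while its first block is frozen.

### 5.2 RESULTS AND ANALYSIS

Let $W(t)$ be the least width of a depth-one network equal to $f_t$ on $\mathcal X$.

**Theorem 5.1.** *For either input distribution, $W(t)=\infty$ when $t\in(0,1)$ is irrational. If $t=p/q\in(0,1)$ is in lowest terms, then*
$$2\log_6q\ \le\ W(t)\ \le\ 8\lceil\log_2q\rceil+1.$$
*If $q=2^K$, then $W(t)\le4K+1$. Both upper bounds hold with all weights in $[-2,2]$.*

**Theorem 5.2.** *Consider either input distribution under Assumption 4.1.*

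*(a) For any $w_n\to\infty$, no selector satisfies $\mathbb P_{f_t}(\hat l_n=l(f_t,w_n))\to1$ for every $t\in(0,1)$.*

*(b) Fix an integer $w\ge10$ and a sample size $n\le2^{w/2-5}$. Suppose that $\mathbb P_{f_t}(\hat l_n=1)\ge3/4$ whenever $l(f_t,w)=1$. Then, for every irrational $t\in(0,1)$, the selector returns the wrong depth with probability at least $1/2$.*

The proofs are in Appendix B. For instance, at width $100$, a selector that is reliable on the depth-one members of the family needs more than $2^{45}$ samples to be right more often than not at any irrational member.

### 5.3 DISCUSSION

**Bounded weights.** The lower bound in Theorem 5.1 allows arbitrary weights, while the constructions use weights in $[-2,2]$. Restricting all networks to that range therefore leaves both theorems intact.

**The exceptional set.** A comeager set can have Lebesgue measure zero, and Cover (1973) shows that rationality of a mean can be decided in the limit outside a null set. We do not claim asymptotic failure on a set of positive measure. The finite-sample failure in Theorem 5.2(b) holds at every irrational parameter.

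**Exact structure and prediction.** Rounding $t$ to $K$ bits gives a depth-one network with at most $4K+1$ neurons and excess risk $O(4^{-K})$. Approximate compression is thus easy on this family. The obstruction concerns the exact minimal depth, which is the quantity that selection consistency asks for.

## 6 CONCLUSION

For well-specified ReLU models on the product supports of Assumption 4.2, we have determined when the minimal depth can be selected consistently without a width bound. On supports as simple as $\{0,1\}^2\times\mathbb R$, it depends on the rationality of a weight, and no selector is consistent. Giving width priority restores consistency. Our positive results establish existence and make no claim of computational efficiency. We have not treated smooth activations, convolutional weight sharing or the zero-one loss.

## REFERENCES

Anonymous. AMSC: Adaptive multi-dimensional structured compression with theoretical guarantees. Manuscript.

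G. Averkov, C. Hojny, and M. Merkert. On the expressiveness of rational ReLU neural networks with bounded depth. *ICLR*, 2025.

F. Brunck, C. Hertrich, K. Ruess, J. Stade, and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

T. Cover. On determining the irrationality of the mean of a random variable. *Ann. Statist.*, 1973.

M. Dehn. Über den Rauminhalt. *Math. Ann.*, 1901.

M. Dehn. Über Zerlegung von Rechtecken in Rechtecke. *Math. Ann.*, 1903.

A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Ann. Statist.*, 1994.

S. Dereich and S. Kassing. On minimal representations of shallow ReLU networks. arXiv:2108.05643, 2021.

C. Haase, C. Hertrich, and G. Loho. Lower bounds on the depth of integral ReLU neural networks via lattice polytopes. *ICLR*, 2023.

L. Hajdu and R. Tijdeman. Algebraic aspects of discrete tomography. *J. Reine Angew. Math.*, 2001.

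M. Hebiri and J. Lederer. Layer sparsity in neural networks. arXiv:2006.15604, 2020.

S. Helgason. *The Radon Transform*. Birkhäuser, second edition, 1999.

L. S. T. Ho and V. Dinh. Searching for minimal optimal neural networks. arXiv:2109.13061, 2021.

R. Jennrich. Asymptotic properties of non-linear least squares estimators. *Ann. Math. Statist.*, 1969.

R. Kenyon. Tiling a rectangle with the fewest squares. *J. Combin. Theory Ser. A*, 1996.

G. Ongie, R. Willett, D. Soudry, and N. Srebro. A function space view of bounded norm infinite width ReLU nets: The multivariate case. *ICLR*, 2020.

A. Stolk and K. J. Batenburg. An algebraic framework for discrete tomography: Revealing the structure of dependencies. *SIAM J. Discrete Math.*, 2010.

J.-P. Sydler. Conditions nécessaires et suffisantes pour l'équivalence des polyèdres de l'espace euclidien à trois dimensions. *Comment. Math. Helv.*, 1965.

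W. Wen, C. Wu, Y. Wang, Y. Chen, and H. Li. Learning structured sparsity in deep neural networks. *NeurIPS*, 2016.

J. P. Zimmermann. Two hidden layer suffice: The caterpillar net. arXiv:2610.26795, 2026.

## A PROOFS OF THE THEOREMS IN SECTION 4

The auxiliary lemmas are proved in Section A.4. Call a family of measures $(\nu_s)_{s\in\mathcal S}$ *realizable* if
$$\nu_s=\sum_ic_i\,\delta_{\lambda_i(s)}\qquad(s\in\mathcal S)$$
for finitely many real numbers $c_i$ and affine functions $\lambda_i$.

Fix a linear functional $u$ that is injective on $\mathcal S$. By piecewise linear interpolation in $u(s)$, every function of $s$ alone is shallow on $\mathcal S$. After rescaling and flipping neurons, the shallow functions on $\mathcal S\times\overline U$ are therefore exactly
$$g(s,z)=\alpha(s)+\beta\cdot z+\sum_ic_i\,\sigma\big(\omega_i\cdot z-\lambda_i(s)\big),\tag{4}$$
with $\alpha$ arbitrary, $\omega_i\in\Omega$ and $\lambda_i$ affine. The kink measure $\nu_{s,\omega}$ of (4) is the restriction of $\sum_{i:\omega_i=\omega}c_i\delta_{\lambda_i(s)}$ to $J_\omega$. In particular,
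$$l(f)\le1\ \text{ and }\ J_\omega=\mathbb R\quad\Longrightarrow\quad(\nu_{s,\omega})_{s\in\mathcal S}\text{ is realizable}.\tag{5}$$

### A.1 PROOF OF THEOREM 4.1

Here every $J_\omega$ equals $\mathbb R$. Comparing (2) with (4) and using uniqueness, $l(f)\le1$ holds exactly when (a) and (b) hold and $(\nu_{s,\omega})_s$ is realizable for each $\omega$. By Lemma A.2, the last condition is (c). The final assertion follows from $l(f)\le2$. ∎

### A.2 PROOF OF THEOREM 4.2

**(c) implies (b).** Let $f$ have at most $w$ neurons and satisfy $l(f)\le1$. At each point, a slice agrees with one of at most $2^w$ affine functions, one for each activation pattern. By continuity, its kinks lie on the at most $4^w$ hyperplanes where two distinct such functions agree. The kink measures of $f$ thus have at most $N4^w$ atoms in total.

Consider a direction $\omega$ whose measures have $M\ge1$ atoms in total. We match these measures with at most $2^NM$ neurons in direction $\omega$.

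Suppose first that $J_\omega=\mathbb R$. By (c), $\mathcal S$ is affinely independent, so an affine function can take any prescribed values on it. By (5), the measures have a common total mass $c$, and we can write
$$\nu_{s,\omega}=c\,\delta_0+\sum_ic_{s,i}(\delta_{a_{s,i}}-\delta_0).$$
Choose an affine $\lambda_{s,i}$ equal to $a_{s,i}$ at $s$ and zero at the other levels. Then $\delta_{\lambda_{s,i}(\cdot)}-\delta_0$ contributes only at level $s$. The neurons with thresholds $\lambda_{s,i}$, together with one neuron of threshold zero, match all the measures. There are at most $M+1$ of them.

Suppose next that $J_\omega\ne\mathbb R$, so that $J_\omega$ is bounded on at least one side. Process the levels in increasing order of $u$. Match each remaining atom $c\,\delta_a$ at the current level $s'$ by the neuron
$$c\,\sigma\big(\omega\cdot z-a-C(u(s)-u(s'))\big).$$
Choose the sign and size of $C$ so that the threshold lies outside $J_\omega$ at every earlier level. The neuron leaves the earlier kink measures unchanged, and creates at most one unmatched atom at each later level. The number of neurons used at a level is at most its original number of atoms plus the number of neurons used before it. The total is at most $2^NM$.

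Summing over directions gives a shallow $g$ with at most $2^NN4^w$ neurons such that $f-g$ is affine on every slice. The function $f-g$ is also shallow on $\mathcal X$. Functions with both properties form a vector space of dimension at most $N(m+1)$ that depends only on $\mathcal X$. Fix a basis of this space and shallow networks for its elements, with $W_0$ neurons in total. Then (b) holds with $W=2^NN4^w+W_0$.

**(b) implies (a).** Fix an architecture. By (b), the condition $l(f_\theta)\le1$ says that some shallow function with a fixed number $W$ of neurons equals $f_\theta$ at every point of $\mathcal X$. This is a first-order condition on $\theta$ over the reals, so it defines a semialgebraic set by the Tarski–Seidenberg theorem. The same holds for $l(f_\theta)=0$. Every remaining parameter has $l(f_\theta)=2$. Lemma A.3 now gives a consistent selector.

**Failure of (c) implies failure of (a).** There is now a direction $\omega$ with $J_\omega=\mathbb R$, and a level $s_0$ such that
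$$s_0=\sum_{s\ne s_0}\kappa_s\,s,\qquad\sum_{s\ne s_0}\kappa_s=1.$$
In particular, $N\ge3$. Let $r(s)$ be the indicator of $s_0$ on $\mathcal S$, computed by a three-neuron hat function of $u(s)$. Let $L_0,\dots,L_{N-2}$ be the Lagrange interpolation polynomials for the nodes $0,\dots,N-2$. Define
$$F_t(s,z)=\sigma\big(\omega\cdot z-t\,r(s)\big)-\sum_{i=0}^{N-2}L_i(t)\,\sigma\big(\omega\cdot z-i\,r(s)\big).$$
This network has depth two and $N+3$ neurons. Since $\sum_iL_i=1$, we have $F_t(s,z)=\int\sigma(\omega\cdot z-a)\,\nu_s(da)$, where
$$\nu_{s_0}=\delta_t-\sum_iL_i(t)\,\delta_i,\qquad\nu_s=0\quad(s\ne s_0).$$
The atom at $t$ shows that $l(F_t)\ne0$.

If $t$ is rational, exactness of Lagrange interpolation gives
$$D_j(\nu_{s_0})=\Big(t^j-\sum_iL_i(t)\,i^j\Big)[1]^j=0\qquad(0\le j\le N-2).$$
By Lemma A.2, the family is realizable, and so $l(F_t)=1$.

Conversely, suppose that $l(F_t)=1$. By (5), $\nu_s=\sum_ic_i\delta_{\lambda_i(s)}$ for some $c_i$ and affine $\lambda_i$. We have $\lambda_i(s_0)=\sum_{s\ne s_0}\kappa_s\lambda_i(s)$. Additivity of $[\,\cdot\,]$ gives
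$$D_1(\nu_{s_0})=\sum_{s\ne s_0}\sum_ic_i\,[\kappa_s\lambda_i(s)]=\sum_{s\ne s_0}\int[\kappa_sa]\,\nu_s(da)=0.$$
Since $N\ge3$, we also have $\sum_iL_i(t)\,i=t$, and hence $D_1(\nu_{s_0})=[t]-t[1]$. By (3), $t$ is rational.

Thus $l(F_t)$ is one at rational $t$ and two at irrational $t$. Lemma A.4 gives the last assertion of the theorem, which rules out (a). ∎

### A.3 PROOF OF THEOREM 4.3

A network with $w$ neurons can be rewritten, with the same depth and width, using a state of dimension $d+w$. It suffices to store the input and the output of each neuron in separate coordinates. For each pair $(l,w)$, only finitely many architectures then need to be considered.

By Tarski–Seidenberg, the parameters $\theta$ of any fixed architecture for which $f_\theta$ has a representation on $\mathcal X$ with structure $(l,w)$ form a semialgebraic set. Requiring $(l,w)$ to be optimal removes finitely many sets of the same kind. Lemma A.3 applies. ∎

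### A.4 RELATED LEMMAS

Products of measures below are convolutions. Let $I_j$ be the span of the measures
$$\pi=\delta_a\prod_{i=1}^j(\delta_{h_i}-\delta_0),\qquad a,h_1,\dots,h_j\in\mathbb R.$$

**Lemma A.1.** *Such a measure satisfies $D_i(\pi)=0$ for $i<j$ and $D_j(\pi)=j!\,[h_1]\cdots[h_j]$. Conversely, a finitely supported measure $\nu$ with $D_i(\nu)=0$ for all $i<j$ belongs to $I_j$.*

*Proof.* Consider the formal series $E(\nu)=\sum_iD_i(\nu)/i!=\int e^{[a]}\,\nu(da)$. It turns convolution into multiplication. Hence $E(\pi)=e^{[a]}\prod_i(e^{[h_i]}-1)$, which proves the first assertion.

For the converse, the support of $\nu$ generates a free abelian group, with a basis $b_1,\dots,b_e$. These numbers are linearly independent over $\mathbb Q$. The linear forms $y_i=[b_i]$ are therefore linearly independent, and can be treated as independent variables.

Write $\nu=P(\delta_{b_1},\dots,\delta_{b_e})$ for a real Laurent polynomial $P$. Then $E(\nu)=P(e^{y_1},\dots,e^{y_e})$. The hypothesis says that $P$ vanishes to order at least $j$ at $(1,\dots,1)$. Multiply $P$ by a monomial to obtain a polynomial, and expand it at that point. Every term has at least $j$ factors of the form $x_i-1$. Dividing by the monomial and multiplying out the surplus factors shows that $\nu\in I_j$. ∎

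**Lemma A.2.** *A family $(\nu_s)_{s\in\mathcal S}$ of finitely supported measures is realizable if and only if $s\mapsto D_j(\nu_s)$ belongs to $\mathcal P_j$ for $0\le j\le N-2$.*

*Proof.* A realizable family has $D_j(\nu_s)=\sum_ic_i[\lambda_i(s)]^j$, which proves necessity.

Realizable families are closed under linear combinations and levelwise convolution. Suppose that the stated conditions hold, and that all invariants of order below some $j\le N-2$ vanish at every level. Write
$$D_j(\nu_s)=\sum_bc_b\prod_{i=1}^j[\lambda_{b,i}(s)],$$
and subtract the realizable family
$$s\longmapsto\frac1{j!}\sum_bc_b\prod_{i=1}^j\big(\delta_{\lambda_{b,i}(s)}-\delta_0\big).$$
By Lemma A.1, the invariants of the remainder vanish through order $j$. By necessity and linearity, the remainder still satisfies all the stated conditions. Doing this for $j=0,\dots,N-2$ and applying Lemma A.1, we may assume that $\nu_s\in I_{N-1}$ for every $s$.

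It remains to realize a generator of $I_{N-1}$ at one level $s_0$, with zero at all other levels. Index its $N-1$ factors by those other levels, and write it as $\delta_a\prod_{s'\ne s_0}(\delta_{h_{s'}}-\delta_0)$. Choose affine functions with $\lambda_{s'}(s')=0$ and $\lambda_{s'}(s_0)=h_{s'}$. The realizable family
$$s\longmapsto\delta_a\prod_{s'\ne s_0}\big(\delta_{\lambda_{s'}(s)}-\delta_0\big)$$
equals the generator at $s_0$. At every other level, one of its factors vanishes. ∎

**Lemma A.3.** *Suppose that Assumption 4.1 holds. Let $\chi(f)$ take countably many values and depend only on the restriction of $f$ to $\mathcal X$. If every level set of $\theta\mapsto\chi(f_\theta)$ is semialgebraic in every architecture, then some estimator equals $\chi(f)$ with probability tending to one, for every network $f$.*

*Proof.* There are countably many architectures, and each semialgebraic set is a countable union of compact sets. We can therefore cover all parameters by nonempty compact sets $\Theta_1,\Theta_2,\dots$, each within one architecture, such that $\chi$ has a constant value $\chi_j$ on $\Theta_j$.

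In both models, $\mathbb P(Y>0\mid X)=\Psi(f(X))$, where $\Psi$ is the normal or logistic distribution function. Enumerate the rational boxes of $\mathbb R^d$ as $B_1,B_2,\dots$, and put
$$\Delta_n(g)=\sum_{b\ge1}2^{-b}\left|\frac1n\sum_{i=1}^n\big(\mathbf 1_{\{Y_i>0\}}-\Psi(g(X_i))\big)\mathbf 1_{B_b}(X_i)\right|.$$
Return $\chi_j$ for the least $j\le n$ such that $\min_{\theta\in\Theta_j}\Delta_n(f_\theta)\le n^{-1/4}$. If there is none, return $\chi_1$.

Let $j^*$ be the first index for which $\Theta_{j^*}$ contains a network equal to $f$ on $\mathcal X$. At $g=f$, the summands are centered and bounded by one. Hence $\mathbb E\Delta_n(f)\le n^{-1/2}$, and $j^*$ passes the test with probability at least $1-n^{-1/4}$.

Let $\Delta(g)$ be obtained by replacing the averages with expectations. It vanishes only if $\Psi(g)=\Psi(f)$ almost everywhere, that is, only if $g=f$ on $\mathcal X$. The function $\theta\mapsto\Delta(f_\theta)$ is continuous, so it has a positive minimum on each $\Theta_j$ with $j<j^*$.

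The law of large numbers holds uniformly over a compact parameter set for bounded functions that are continuous in the parameter (Jennrich, 1969). Apply it to each term of the series, whose tails are uniformly small. With probability tending to one, all of the finitely many indices $j<j^*$ fail the test. ∎

**Lemma A.4.** *Suppose that Assumption 4.1 holds. Let $(g_t)_{0<t<1}$ be networks such that $g_t(x)$ is continuous in $t$ for each $x$. If $p_n(t)=\mathbb P_{g_t}(\hat l_n=1)$ tends to one at every rational $t$, then $\limsup_np_n(t)=1$ on a comeager set of irrational $t$.*

*Proof.* In both models, the total variation distance between the sample laws at $t$ and $t'$ is at most
$$n\,\mathbb E\min\{1,|g_t(X)-g_{t'}(X)|\}.$$
By dominated convergence, each $p_n$ is continuous. For every $j\ge1$, the set $\bigcup_{n\ge j}\{t:p_n(t)>1-1/j\}$ is thus open, and it contains every rational in $(0,1)$. The intersection of these dense open sets is comeager and remains so after the rationals are removed. It is nonempty by Baire's theorem, and $\limsup_np_n=1$ on it. ∎

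## B PROOFS OF THE THEOREMS IN SECTION 5

### B.1 PROOF OF THEOREM 5.1

Consider the union of three half-planes
$$\mathcal B=\{(s_1,s_2,z):\ s_1,s_2\ge0,\ s_1s_2(s_1-s_2)=0\}.$$
It contains the tabular support. The first three coordinates of $A$ also lie in $\mathcal B$: we have $A_2=0$ on the first sector, $A_1=A_2$ on the middle two, and $A_1=0$ on the last. Put
$$\tau_t=(1-t)\delta_0-\delta_t+t\delta_1,$$
so that
$$f_t+(1-t)\sigma(z)=\int\sigma(z-ar)\,\tau_t(da).\tag{6}$$

**Upper bounds.** It suffices to represent $f_t$ on $\mathcal B$. Let $\eta_{a,h}=\delta_a-2\delta_{a+h}+\delta_{a+2h}$. The four-neuron function
$$\sigma(z-as_1)-\sigma(z-as_1-hs_1)-\sigma(z-as_1-hs_2)+\sigma(z-as_1-hs_1-hs_2)$$
vanishes if $s_1=0$ or $s_2=0$. Evaluating it also at $s_1=s_2=r$ shows that it equals $\int\sigma(z-br)\,\eta_{a,h}(db)$ on all of $\mathcal B$.

Direct expansion gives
$$\tau_t=\begin{cases}\tfrac12\eta_{0,t}+\tfrac12\tau_{2t},&t\le\tfrac12,\\[2pt]\tfrac12\eta_{2t-1,\,1-t}+\tfrac12\tau_{2t-1},&t\ge\tfrac12,\end{cases}\qquad\tau_0=\tau_1=0.$$
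If $2^Kt$ is an integer, this recursion ends after at most $K$ steps. Together with (6), it gives $W(t)\le4K+1$.

For general $t=p/q$, set $K=\lceil\log_2q\rceil$ and $\Lambda=2^K/q\in[1,2)$. Let
$$\tilde\tau_x=(1-x/\Lambda)\delta_0-\delta_x+(x/\Lambda)\delta_\Lambda,$$
the dilation of $\tau_{x/\Lambda}$ by $\Lambda$. Then $\tau_t=\tilde\tau_t-t\tilde\tau_1$. Both $t/\Lambda$ and $1/\Lambda$ are multiples of $2^{-K}$, so $\tau_t$ is a combination of at most $2K$ measures $\eta_{a,h}$. Hence $W(t)\le8K+1$. All these measures are supported in $[0,2]$ and have coefficients of absolute value at most one, which gives the bound on the weights.

**Lower bound for tabular inputs.** Suppose that a shallow function with $w$ neurons equals $f_t$ on $\{0,1\}^2\times\mathbb R$. Write it as in (4), with $\Omega=\{1\}$. Add its kink measures at levels $00$ and $11$, and subtract those at $10$ and $01$. This gives
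$$\tau_t=\sum_ic_i\rho_i,\qquad\rho_i=\delta_{\lambda_i(00)}+\delta_{\lambda_i(11)}-\delta_{\lambda_i(10)}-\delta_{\lambda_i(01)},$$
with at most $w$ terms. Since $\lambda_i(00)+\lambda_i(11)=\lambda_i(10)+\lambda_i(01)$, each $\rho_i$ has zero mass and zero first moment. If $\rho_i\ne0$, its nonzero coefficients are $(1,1,-1,-1)$ or $\pm(2,-1,-1)$, up to order. Its coefficient vector therefore has Euclidean norm at most $\sqrt6$.

Choose from the $\rho_i$ a basis of their span, of size $e\le w$. Let $R$ be the integer matrix with these columns, with rows indexed by the points that occur. Its column space contains $\tau_t$. Obtain $R'$ by deleting the rows indexed by $0$, $t$ and $1$.

If $R'c=0$, then $Rc$ is supported on $\{0,t,1\}$ and has zero mass and first moment. It is therefore a multiple of $\tau_t$. Since $R$ is injective and its range contains $\tau_t$, the kernel of $R'$ has dimension exactly one.

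Choose $e-1$ independent rows of $R'$. Their signed maximal minors form a nonzero vector $c$ that spans this kernel, with $c=1$ if $e=1$. Then $Rc=\gamma\tau_t$ for some $\gamma\ne0$. By cofactor expansion, the entries of $Rc$ at $0,t,1$ are $e\times e$ minors of $R$, up to sign. They are integers, and Hadamard's inequality bounds their absolute values by $6^{e/2}$.

The entries at $t$ and $1$ are $-\gamma$ and $\gamma t$. Hence $t$ is rational, and its denominator satisfies $q\le|\gamma|\le6^{w/2}$.

**Lower bound on the ball.** If $(x,z)\in\mathcal B\cap([0,1]^2\times[-1,1])$, then $A(x,z)=(x,z,0,0)$. Given a shallow representation with $w$ neurons, set its last two inputs to zero. The resulting function $g$ equals $f_t$ on a neighborhood of the origin in $\mathcal B$, and $g(0)=0$.

The function $g_0(v)=\lim_{\varepsilon\downarrow0}g(\varepsilon v)/\varepsilon$ is shallow with at most $w$ neurons, because neurons with nonzero bias contribute only linear terms. Since $\mathcal B$ is a cone and $f_t$ is positively homogeneous, $g_0=f_t$ on all of $\mathcal B$. The tabular lower bound applies to $g_0$. ∎

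### B.2 PROOF OF THEOREM 5.2

**(a)** The lower-bound argument above also rules out affine representations, since $\tau_t\ne0$. By Theorem 5.1, for each fixed $t$ and all large $n$, the depth $l(f_t,w_n)$ is one if $t$ is rational and two otherwise. Apply Lemma A.4.

**(b)** Let $K=\lfloor(w-1)/4\rfloor$, so that $n\le2^{w/2-5}\le4^K/8$. Given an irrational $t$, choose $t'\in(0,1)\cap2^{-K}\mathbb Z$ with $|t-t'|\le2^{-K}$. Theorem 5.1 gives $l(f_{t'},w)=1$ and $l(f_t,w)=2$.

Under both input distributions, $0\le r\le1$ and $\mathbb Ez^2\le1$. From (1),
$$|f_t-f_{t'}|\le|t-t'|\,\big(\sigma(z-r)+r\big)\le2^{-K}\max\{1,|z|\},$$
so $\mathbb E(f_t-f_{t'})^2\le2\cdot4^{-K}$.

In both response models, the conditional Kullback–Leibler divergence is at most $(f_t-f_{t'})^2/2$. The divergence between the sample laws is therefore at most $n4^{-K}\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. It follows that
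$$\mathbb P_{f_t}(\hat l_n=1)\ \ge\ \mathbb P_{f_{t'}}(\hat l_n=1)-\tfrac14\ \ge\ \tfrac12.\qquad∎$$
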